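# Maximum Norm Error Estimates for the p-Laplacian with Positive Load, Uniformly for Large p

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study piecewise linear finite elements for the p-Laplacian with zero boundary values and a strictly positive Lipschitz load, on quasi-uniform meshes of a polyhedral domain in $\mathbb R^d$. We prove that the maximum norm error is at most $Ch|\log h|$ for all $p\ge\max\{d+1,|\log h|\}$, with $C$ independent of $p$. On convex domains the bound $Ch|\log h|^{p/(p-d)}$ holds for all $p\ge d+1$. No upper bound on $p$ and no discrete maximum principle are required, and on an L-shaped domain the logarithm cannot be removed. Up to the logarithmic factor, this proves the first order behavior that Huang, Li and Liu observed for large $p$. For constant loads the estimates extend to their penalty method for elastic-plastic torsion, and give the bound $Ch|\log h|$ for the classical gradient-constrained finite element method.

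**KEY WORDS:** p-Laplacian with large p; finite element approximation; maximum norm; doubling of variables; elastic-plastic torsion.

**SUBJECT CLASSIFICATION:** 65N30; 65N15; 35J92; 49J40.

## 1. INTRODUCTION

This paper concerns the accuracy of piecewise linear finite elements for

$$-\operatorname{div}\big(\mu\nabla u+|\nabla u|^{p-2}\nabla u\big)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,\tag{1.1}$$

where $\Omega\subset\mathbb R^d$ is bounded, $0\le\mu\le1$, $f>0$ and $p$ is large. The case $\mu=0$ is the p-Laplacian. The case $\mu=1$ is the penalty approximation of elastic-plastic torsion used by Huang, Li and Liu [17].

The descent algorithms of [17] made it possible to compute with exponents as large as $p=1000$; see [4] for a more recent solver. This raises the question of how accurate the discrete solution is for such exponents. For $f=1$ on a disc, the $L^2$ errors in [17] are of second order for moderate $p$, and the order falls as $p$ grows. The authors suggested that it does not fall below one [17, Sect. 4.2].

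Error estimates for fixed $p$ go back to Glowinski and Marrocco [16]. Optimal estimates in the quasi-norm are due to Barrett and Liu [5], Ebmeyer and Liu [12], and Diening and Růžička [11]. Their constants depend on $p$, and they directly give only the order $h^{2/p}$ in $W^{1,p}$. The classical pointwise theory for quasilinear equations [14] requires nondegenerate ellipticity. For $f=0$, Pryer [19] studied convergence to infinity-harmonic functions, without proving a rate. For $\mu=0$ and $f=1$, the solution tends to the distance function as $p\to\infty$ [6, 7]. However, already on a ball the two differ by a quantity of order $1/p$, so comparison with the limit cannot give first order accuracy when $p\ll1/h$.

We assume that $f$ is a positive constant, or that $\mu=0$ and $f$ is Lipschitz and positive on $\bar\Omega$. On quasi-uniform meshes of a polyhedral domain we prove

$$\|u-u_h\|_{L^\infty}\le Ch|\log h|\qquad\text{for all }p\ge\max\{d+1,|\log h|\},\tag{1.2}$$

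with $C$ independent of $p$ and $\mu$ (Theorem 1). On convex domains all $p\ge d+1$ are covered, with $|\log h|^{p/(p-d)}$ in place of $|\log h|$ (Theorem 2). An example with $\mu=0$ shows that (1.2) is optimal, including the logarithm (Theorem 3).

Letting $p\to\infty$, we obtain the same bound for torsion with constant load, discretized with the constraint $|\nabla v_h|\le1$ (Theorem 4). For this method the classical estimate is essentially of order $h^{1/2}$ in $H^1$ [15]. Better rates are known for other discretizations [2, 9, 13], and pointwise estimates are known for obstacle constraints [3]. We know of no earlier first order maximum norm estimate, even up to logarithms, for the gradient-constrained method or for (1.1) uniformly in $p$.

The proof compares $u_h(x)$ with $u(y)$ at different points, with a penalty $\Psi(x-y)$. This use of doubling of variables is due to Kuznetsov [18] for conservation laws and to Crandall and Lions [10] for Hamilton–Jacobi equations. Our scheme is not monotone, so we use an exponentially weighted energy estimate in the doubled variables.

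The main point is the choice of $\Psi$. The anisotropy of the linearized operator calls for $\Delta\Psi\lesssim1/(ph)$, and such a penalty would cost an error of order $ph$. We add to it a rounded cone whose slope is slightly below one, which lowers the cost to $h|\log h|$. Wherever the flux $|\nabla u_h|^{p-1}$ is not negligible, $u_h$ is steeper than this cone, and the difference of slopes compensates for the curvature of the cone.

## 2. PRELIMINARY

Let $d\ge2$, $p\ge d+1$ and $0\le\mu\le1$. Let $\Omega$ be a polyhedral domain of diameter at most $D$, and write $\operatorname{dist}(x)$ for the distance from $x$ to $\mathbb R^d\setminus\Omega$. Our assumption on the load is:

**(F)** Either $f$ is a positive constant, or $\mu=0$ and $f$ is Lipschitz and positive on $\bar\Omega$.

We denote the Lipschitz constant of $\log f$ by $\beta$.

Let $T^h$ be a conforming, shape-regular simplicial mesh of $\Omega$ with element diameters $h_K$. Put

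$$h=\max h_K\le1/e,\qquad h_*=\min h_K,\qquad\Lambda=|\log h_*|.$$

Let $V_0^h$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega$, and $I_h$ the nodal interpolation operator. Set

$$k(s)=\mu+s^{p-2},\qquad A(\xi)=k(|\xi|)\xi,\qquad M(\xi,\eta)=(A(\xi)-A(\eta))\cdot(\xi-\eta).$$

The exact solution $u\in W_0^{1,p}(\Omega)$ and the finite element solution $u_h\in V_0^h$ satisfy

$$\int_\Omega A(\nabla u)\cdot\nabla v=\int_\Omega fv\quad\forall v\in W_0^{1,p}(\Omega),\tag{2.1}$$

$$\int_\Omega A(\nabla u_h)\cdot\nabla v=\int_\Omega fv\quad\forall v\in V_0^h.\tag{2.2}$$

Both are extended by zero. The weak comparison principle holds for (2.1), so $u\ge0$.

The constants $c$, $C$ and those hidden in $\lesssim$ depend only on $d$, $D$, $\beta$, the upper and lower bounds of the loads, and the shape regularity. When the mesh is assumed quasi-uniform, they may also depend on the bound for $h/h_*$. **They never depend on $p$, $\mu$ or $h$.**

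For $v=u$ or $v=u_h$, testing with $v$ gives $\|\nabla v\|_p^p\le\int fv\lesssim\|\nabla v\|_p$. With Morrey's inequality for the exponent $d+1$, it follows that

$$\int_\Omega k(|\nabla v|)|\nabla v|^2\lesssim1,\qquad\|v\|_\infty\lesssim1.\tag{2.3}$$

For $0<\rho\le1$ let $L_\rho=(C_0\rho^{-d})^{1/p}$, with $C_0\ge1$ large. Then

$$|\nabla u_h|\le L_{h_*},\qquad|u(x)-u(y)|\le L_\rho(|x-y|+C_1\rho)\quad\forall x,y\in\mathbb R^d,\tag{2.4}$$

where $C_1=C_1(d)$. The first bound is (2.3) on a single element. For the second, average $u$ over balls of radius $\rho$. By Hölder's inequality the averaged function is $L_\rho$-Lipschitz, and by Morrey's inequality it differs from $u$ by at most $C(d)\rho L_\rho$.

We need some inequalities of quasi-norm type (compare [5]) with explicit dependence on $p$.

**Lemma 1.** For all $\xi,\eta\in\mathbb R^d$,

$$(k(|\xi|)+k(|\eta|))|\xi-\eta|^2\le2M(\xi,\eta).\tag{2.5}$$

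If $|\xi'|\le|\xi|=m$ and $\mathcal M=M(\xi,\eta)+M(\xi',\eta)$, then

$$|A(\xi)-A(\xi')|^2\lesssim p\,k(m)\mathcal M,\tag{2.6}$$

$$k(m)\min\{|\xi-\xi'|^2,\,m^2/p\}\lesssim\mathcal M,\tag{2.7}$$

$$|A(\eta)|\,|\xi-\xi'|^2\lesssim m\mathcal M,\tag{2.8}$$

$$M(\xi,\eta)\ge m^{p-2}\xi\cdot(\xi-\eta)-m^p/p.\tag{2.9}$$

*Proof.* The identity

$$2M(\xi,\eta)=(k(|\xi|)+k(|\eta|))|\xi-\eta|^2+(|\xi|^{p-2}-|\eta|^{p-2})(|\xi|^2-|\eta|^2)$$

gives (2.5), and hence

$$\mu|\xi-\xi'|^2\le k(|\eta|)|\xi-\xi'|^2\le4\mathcal M.\tag{2.10}$$

Since $p\ge3$, the last term of the identity also shows that

$$m^p/p\lesssim\mathcal M\qquad\text{if }\big||\eta|-m\big|\ge m/p.\tag{2.11}$$

On the ball of radius $(1+1/p)m$ the matrix $DA$ is symmetric, and $0\le DA\le3pk(m)$. If $\eta$ lies in this ball, then $|A(\xi)-A(\eta)|^2\le3pk(m)M(\xi,\eta)$, and likewise for $\xi'$. This gives (2.6). Otherwise (2.6) follows from (2.10), (2.11) and $|A(\xi)-A(\xi')|\le\mu|\xi-\xi'|+2m^{p-1}$.

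If $|\eta|\ge(1-1/p)m$, then $k(m)\le e\,k(|\eta|)$, and (2.7) follows from (2.10). Otherwise it follows from (2.10) and (2.11).

For $|\eta|\le2m$, (2.8) follows from (2.10). For $|\eta|>2m$, its left side is at most $4m^2k(|\eta|)|\eta|\le8m\,k(|\eta|)|\xi-\eta|^2$, and (2.5) applies.

Finally, convexity gives $|\eta|^{p-2}\eta\cdot(\xi-\eta)\le m^p/p$, which proves (2.9). □

## 3. MAXIMUM NORM ERROR ESTIMATES

### 3.1. A Comparison Lemma

In this subsection (F) is not assumed, and the two problems may have different loads.

**Lemma 2.** Let $f,g$ be measurable, with values in a fixed compact subinterval of $(0,\infty)$. Let $u_h$ solve (2.2) with load $f$, and let $u$ solve (2.1) with load $g$. Suppose that $L\ge1$ and

$$|\nabla u_h|\le L,\qquad|u(x)-u(y)|\le L(|x-y|+C_1h)\quad\forall x,y\in\mathbb R^d.\tag{3.1}$$

Let $s\in\{1,-1\}$ and $E_s=\max_{\bar\Omega}s(u_h-u)$. If $s(f(x)-g(y))\le0$ for all $x,y\in\Omega$ with $|x-y|\le3ph+E_s/L$, then

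$$E_s\lesssim h\big(L\Lambda+p(L-1)\big).$$

*Proof.* By (2.3) we may assume that $h$ is small. Since $A$ is odd, multiplying $u,u_h,f,g$ by $s$ reduces the proof to $s=1$. The loads may then be negative. We use only that each has one sign, with modulus bounded above and below.

*Step 1: The doubled function.* Let $\Gamma\ge1$ be a constant, to be fixed in Step 5. Until then no hidden constant depends on $\Gamma$. Put

$$\ell=\Gamma Lh,\qquad R=ph,\qquad\lambda=7d\Lambda,\qquad a=\Big(1-\frac{(\Gamma L+3)\lambda}{p}\Big)_+.$$

Fix a smooth nondecreasing function $\theta$, equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Define

$$\Psi(z)=\int_0^{|z|}\Big(\frac{ar}{r+h}+2L\,\theta(r/R)\Big)dr.$$

Then $\Psi\in C^2(\mathbb R^d)$, $|\nabla\Psi|\le3L$, and

$$0\le\Delta\Psi(z)\lesssim\frac{a}{|z|+h}\mathbf 1_{\{|z|\le R\}}+\frac LR,\tag{3.2}$$

$$a-|\nabla\Psi(z)|=\frac{ah}{|z|+h}\qquad\text{for }|z|\le2R.\tag{3.3}$$

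With $t_0=3R(L-a)+h\log(1+D/h)$, we also have

$$\Psi(z)\ge L|z|+L(|z|-3R)_+-t_0\qquad\text{for }|z|\le D.\tag{3.4}$$

Let $t=t_0+(C_1+3)Lh$, and define on $\bar\Omega\times\bar\Omega$

$$Z(x,y)=u_h(x)-u(y)-\Psi(x-y)-t,\qquad G=e^{Z/\ell}.$$

By (3.1), moving $x$ or $y$ by $O(h)$ changes $Z$ by $O(Lh)$. It therefore changes $G$ by a bounded factor. We refer to this as the *slow variation* of $G$.

Let $\Omega'=\{x:\operatorname{dist}(x)>h\}$. If $x$ or $y$ lies outside $\Omega'$, comparison with a nearest boundary point gives $u_h(x)-u(y)\le L|x-y|+(C_1+2)Lh$. In that case $Z<0$ by (3.4). Moreover, $u_h(x)-u(y)\le L|x-y|+E_1$ for all $x,y$, so $Z>0$ forces $|x-y|\le3R+E_1/L$. Thus

$$Z(x,y)>0\quad\Longrightarrow\quad x,y\in\Omega'\ \text{ and }\ f(x)\le g(y).\tag{3.5}$$

Let $\Phi(\tau)=\ell\sinh(\tau/\ell)-\tau$ for $\tau>0$, and $\Phi(\tau)=0$ otherwise. This is a $C^2$ function. From now on $\Phi,\Phi',\Phi''$ are evaluated at $Z$. They are nonnegative and satisfy

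$$\Phi\le\ell\Phi',\qquad G/2-1\le\Phi'\le G,\qquad\ell\Phi''\le G.\tag{3.6}$$

*Step 2: An energy inequality.* Put $\psi(x)=\int_\Omega\Phi\,dy$. This function is continuous and is $C^2$ on each closed element. By (3.5) it vanishes on every element that touches $\partial\Omega$. Write

$$\xi=\nabla u_h(x),\qquad\eta=\nabla u(y),\qquad w=\xi-\eta,\qquad b=\nabla_xZ,$$

so that $\nabla_yZ=w-b$. Since $\Phi$ has compact support in $y$, we have $\int\Phi'(w-b)\,dy=0$. Hence

$$\nabla\psi=\int\Phi'b\,dy=\int\Phi'w\,dy.\tag{3.7}$$

Within an element $w$ does not depend on $x$. Differentiating the two expressions in (3.7) gives

$$\Delta\psi=\int\big(\Phi''|b|^2-\Phi'\Delta\Psi\big)dy,\qquad D^2\psi=\int\Phi''\,w\otimes b\,dy.$$

Put $W=\int\Phi''|w|^2dy$, $B=\int\Phi''|b|^2dy$ and $S=\int\Phi'\Delta\Psi\,dy$. Comparing traces gives $B\le(WB)^{1/2}+S$, so $B\le W+2S$. Therefore

$$|D^2\psi|\le(WB)^{1/2}\le W+(2WS)^{1/2}.\tag{3.8}$$

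Next, $\Phi'w=\nabla_x\Phi+\nabla_y\Phi$ and $\int\nabla_x\Phi\,dx=0$. The equation for $u$ thus yields

$$\iint\Phi'A(\eta)\cdot w=\iint g(y)\Phi,\tag{3.9}$$

where double integrals are over $\Omega\times\Omega$. Combining (3.7), (3.9), (3.5), and (2.2) tested with $I_h\psi$, we find

$$\iint\Phi'M(\xi,\eta)\le\int_\Omega A(\nabla u_h)\cdot\nabla(\psi-I_h\psi)-\int_\Omega f(\psi-I_h\psi).$$

Let $\xi_K=\nabla u_h|_K$. Integrate by parts on each element, and assign each face term to the adjacent element with the larger $|\xi_K|$. Since $|\psi-I_h\psi|\lesssim h_K^2\max_K|D^2\psi|$ on $K$, we obtain

$$\iint\Phi'M(\xi,\eta)\lesssim\sum_K|K|\,h\,q_K\max_K|D^2\psi|.\tag{3.10}$$

The sum is over the elements not touching $\partial\Omega$, and

$$q_K=h_K+\max_{K'}|A(\xi_K)-A(\xi_{K'})|,$$

where $K'$ runs over $K$ and its face neighbors with $|\xi_{K'}|\le|\xi_K|$.

*Step 3: Two local estimates.* Fix such a $K$ and a point $x\in\bar K$, and write $q=q_K$ and $G=G(x,\cdot)$. Let $\omega_K$ be the set of elements touching $K$, including $K$. Let $\xi_*$ be a gradient of $u_h$ of largest modulus on $\omega_K$. Put $m=|\xi_*|\le L$, $\delta=|\xi_*-\xi_K|$, and

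$$N=\int_{\Omega'}G\,dy,\qquad X_K=\sum_{K'\in\omega_K}\int_\Omega G\,M(\xi_{K'},\eta)\,dy,$$

$$V=\int_{\Omega'}G|\xi_K-\eta|^2dy,\qquad V_*=\int_{\Omega'}G|\xi_*-\eta|^2dy.$$

We claim that

$$q(V+V_*)\lesssim mX_K,\qquad q^2NV\lesssim pX_K^2.\tag{3.11}$$

Test (2.2) with the hat function of a vertex of $K$, after subtracting the constant vector $A(\xi_*)$ from the flux. Since $f$ has one sign and $|f|\ge c$, this bounds $h_K$ by the flux differences on $\omega_K$. Hence

$$q\lesssim\max_{K'\in\omega_K}|A(\xi_{K'})-A(\xi_*)|\le2k(m)m.\tag{3.12}$$

In particular $m>0$, and $qV_*\lesssim mX_K$ by (2.5). Likewise $q-h_K\le2k(|\xi_K|)m$, so $(q-h_K)V\lesssim mX_K$.

For the first claim it remains to bound $h_KV\le2qV_*+2h\delta^2N$. Given $y\in\Omega'$, test the equation for $u$ with $(h-|\cdot-y|)_+$. This gives

$$h\lesssim h^{-d}\int_{B_h(y)}|A(\nabla u)|.$$

Multiply by $\delta^2G(x,y)$, apply (2.8) to the pair $\xi_*,\xi_K$, and integrate over $y\in\Omega'$. By slow variation, $h\delta^2N\lesssim mX_K$. This proves the first claim.

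Suppose that $\delta^2\le m^2/p$. Then (2.5) and (2.7) give $k(m)V\le2k(m)(V_*+\delta^2N)\lesssim X_K$. Also, (3.12) and (2.6) give $q^2N\lesssim pk(m)X_K$. Together these prove the second claim.

If instead $\delta^2>m^2/p$, then

$$qNm^2/p\le q\delta^2N\le2q(V+V_*)\lesssim mX_K.$$

Multiplying by $qV\lesssim mX_K$ again gives the second claim.

*Step 4: The curvature of the cone.* Put

$$S_1=\int_{\{y\in\Omega:\,|x-y|\le R\}}\Phi'\,\frac{a}{|x-y|+h}\,dy.$$

By (3.2), (3.5) and (3.6),

$$W\le V/\ell,\qquad S\lesssim S_1+LN/R,\qquad hS_1\le N.\tag{3.13}$$

We claim that

$$m^{p-1}hS_1\lesssim X_K+h_*^{6d}N.\tag{3.14}$$

Let $\varepsilon=e^{-\lambda}=h_*^{7d}$. The claim is clear if $a=0$ or $m^{p-1}\le\varepsilon$. Otherwise $m\ge e^{-\lambda/(p-1)}\ge1-2\lambda/p$. Since $\ell\lambda/R=\Gamma L\lambda/p$, the definition of $a$ then gives

$$\ell\lambda/R\le1,\qquad m-m/p-\ell\lambda/R\ge a.\tag{3.15}$$

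Define

$$\chi(y)=\big(e^{-\lambda(|x-y|-R)_+/R}-\varepsilon\big)_+.$$

This function lies in $[0,1]$, is at least $1/2$ for $|x-y|\le R$, and vanishes for $|x-y|\ge2R$. It satisfies $|\nabla\chi|\le(\lambda/R)(\chi+\varepsilon)$.

Integration by parts in $y$ gives $\int\chi\Phi'(\eta-\nabla\Psi)\,dy=\int\Phi\nabla\chi\,dy$, where $\nabla\Psi$ is evaluated at $x-y$. Take the scalar product with $\nu=\xi_*/m$ and use $\Phi\le\ell\Phi'$:

$$\int\chi\Phi'\,\nu\cdot\eta\,dy\le\int\chi\Phi'\big(|\nabla\Psi|+\ell\lambda/R\big)dy+\varepsilon N.$$

By (2.9), (3.15) and (3.3), it follows that

$$\begin{aligned}X_K&\ge m^{p-1}\int\chi\Phi'\,(m-m/p-\nu\cdot\eta)\,dy\\&\ge m^{p-1}\Big(\int\chi\Phi'\,(a-|\nabla\Psi|)\,dy-\varepsilon N\Big)\ge m^{p-1}\big(\tfrac12hS_1-\varepsilon N\big).\end{aligned}$$

Since $m^{p-1}\lesssim h_*^{-d}$ by (2.4), this proves (3.14).

*Step 5: Absorption.* By (3.8) and (3.13),

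$$hq|D^2\psi(x)|\lesssim\frac h\ell\,qV+\Big(\frac{h^2L}{\ell R}\,q^2NV\Big)^{1/2}+\Big(\frac h\ell\,q^2V\,hS_1\Big)^{1/2}.$$

We have $hm/\ell\le1/\Gamma$ and $h^2L/(\ell R)=1/(\Gamma p)$. By (3.11), the first two terms are therefore $\lesssim\Gamma^{-1/2}X_K$.

For the third term let $\bar\delta=\max_{K'\in\omega_K}|\xi_{K'}-\xi_*|$. By (3.12), $q\lesssim\mu\bar\delta+m^{p-1}$. If $\mu\bar\delta\ge m^{p-1}$, then (2.5), (2.10) and $hS_1\le N$ give

$$\frac h\ell\,q^2V\,hS_1\lesssim\frac h\ell\,(\mu\bar\delta^2N)(\mu V)\lesssim\Gamma^{-1}X_K^2.$$

Otherwise (3.11) and (3.14) give

$$\frac h\ell\,q^2V\,hS_1\lesssim\frac h\ell\,(qV)(m^{p-1}hS_1)\lesssim\Gamma^{-1}X_K(X_K+h_*^{6d}N).$$

In both cases $hq|D^2\psi(x)|\lesssim\Gamma^{-1/2}(X_K+h_*^{6d}N)$.

Put $X=\iint G\,M(\xi,\eta)$, which is finite, and $\bar G=\max G$. In each $K$, choose $x$ to maximize $|D^2\psi|$. Shape regularity and slow variation give $\sum_K|K|X_K\lesssim X$, and (2.3) gives $\iint M(\xi,\eta)\lesssim1$. Hence (3.6) and (3.10) imply

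$$X\lesssim1+\Gamma^{-1/2}\big(X+h^{6d}\bar G\big).$$

We now fix $\Gamma$ large enough to absorb $X$, and obtain

$$X\lesssim1+h^{6d}\bar G.\tag{3.16}$$

*Step 6: The pointwise bound.* Since $g$ has one sign and $|g|\ge c$, we get from (3.9), (2.3) and (2.5)

$$\iint\Phi\lesssim\Big(\iint G\,k(|\eta|)|\eta|^2\Big)^{1/2}\Big(\iint G\,k(|\eta|)|w|^2\Big)^{1/2}\lesssim(\bar GX)^{1/2}.$$

Suppose that $\max Z\ge C\ell$ with $C$ large. The maximum is then attained at some $(x_0,y_0)\in\Omega'\times\Omega'$. On $B_h(x_0)\times B_h(y_0)$ we have $Z\ge\ell$, and so $\Phi\gtrsim\ell G\gtrsim h\bar G$. With (3.16), this gives

$$h^{4d+2}\bar G\lesssim X\lesssim1+h^{6d}\bar G.$$

As $6d>4d+2$ and $h$ is small, $\bar G\lesssim h^{-4d-2}$. Thus $\max Z\le C\ell\Lambda$ in every case.

Taking $x=y$ gives $E_1\le t+C\ell\Lambda$. Finally, $R(L-a)\le ph(L-1)+h(\Gamma L+3)\lambda$, so $t\lesssim h(L\Lambda+p(L-1))$. □

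### 3.2. Convergence Analysis

From now on $u$ and $u_h$ have the same load $f$, and $E=\|u-u_h\|_\infty$.

**Lemma 3.** Assume (F), and let (3.1) hold with $L\ge1$. Then $E\lesssim h(L\Lambda+p(L-1))$.

*Proof.* For constant $f$, apply Lemma 2 with both signs. Otherwise $\mu=0$. With a constant $C_2$ to be chosen and $s=\pm1$, put

$$L'=(1+C_2/p)L,\qquad\rho=\min\{D,\,3ph+E/L'\},\qquad\gamma=e^{s\beta\rho/(p-1)}.$$

The function $\gamma u$ solves (2.1) with load $g=e^{s\beta\rho}f$, and $s(f(x)-g(y))\le0$ for $|x-y|\le\rho$. We have $|\gamma-1|\lesssim\rho/p\lesssim1/p$. For large $C_2$, the pair $\gamma u,u_h$ therefore satisfies (3.1) with $L'$. Since $u\ge0$, we also have $\max s(u_h-\gamma u)\le E$.

Hence Lemma 2 applies for both signs. Using $\|\gamma u-u\|_\infty\lesssim\rho/p$, we obtain

$$E\le Ch\big(L'\Lambda+p(L'-1)\big)+Ch+\frac{CE}{pL'},$$

with $C$ independent of $C_2$. As $pL'\ge C_2$, the last term is absorbed when $C_2$ is large. The result follows from $p(L'-1)=p(L-1)+C_2L$. □

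**Theorem 1.** Assume (F). For every shape-regular mesh and every $p\ge d+1$,

$$\|u-u_h\|_\infty\le C\,h\,h_*^{-d/p}\,|\log h_*|.$$

In particular, on quasi-uniform meshes $\|u-u_h\|_\infty\le Ch|\log h|$ for all $p\ge\max\{d+1,|\log h|\}$.

*Proof.* By (2.4) with $\rho=h$, condition (3.1) holds with $L=L_{h_*}\lesssim h_*^{-d/p}$. Moreover $p(L-1)\le pL\log L\lesssim L\Lambda$. Lemma 3 gives the first assertion. The second follows because $h^{-d/p}\le e^d$ for $p\ge|\log h|$. □

On convex domains, the power of $h$ lost for smaller $p$ can be recovered.

**Theorem 2.** Assume (F). Let $\Omega$ be convex and the mesh quasi-uniform. Then for every $p\ge d+1$,

$$\|u-u_h\|_\infty\le Ch|\log h|^{p/(p-d)}.$$

*Proof.* By Theorem 1 we may assume $p\le|\log h|$.

We first show that $|\nabla u|\lesssim1$. Let $\tau\in[0,D]$ be the distance to a supporting hyperplane of $\Omega$. Define an increasing function $\varphi(\tau)$ by

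$$\varphi(0)=0,\qquad\mu\varphi'+(\varphi')^{p-1}=(D-\tau)\max f.$$

It is a supersolution, and $\varphi'\lesssim1$. Hence $0\le u\le C\operatorname{dist}$. The comparison principle on $\Omega\cap(\Omega-z)$ then gives

$$u(x+z)\le e^{\beta|z|/(p-1)}u(x)+C|z|,$$

where $\beta=0$ if $f$ is constant. Thus $|\nabla u|\lesssim1$, and also $|\nabla I_hu|\lesssim1$.

Next we bound $\nabla u_h$. Let $x_0$ be the barycenter of an element $K_0$, and put

$$\rho=E+h,\qquad\zeta(x)=e^{-|x-x_0|/\rho},\qquad v=u_h-I_hu.$$

Then $|v|\le E\lesssim1$. Let $\zeta_K$ be the value of $\zeta$ at the barycenter of $K$. The nodal values of $I_h(\zeta v)-\zeta_Kv$ on $K$ are $O(\zeta_KhE/\rho)$. Consequently $|\nabla I_h(\zeta v)-\zeta_K\xi_K|\lesssim\zeta_K$ on $K$. Testing (2.2) with $I_h(\zeta v)$ gives

$$\sum_K|K|\zeta_K\,k(|\xi_K|)|\xi_K|\big(|\xi_K|-C\big)\lesssim\sum_K|K|\zeta_K\lesssim\rho^d.$$

Considering $\tau\ge2C$ and $\tau<2C$ separately, we see that $k(\tau)\tau(\tau-C)\ge\tau^p/2-(C')^p$ for a constant $C'$. Therefore $h^d|\xi_{K_0}|^p\lesssim(C')^p\rho^d$.

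It follows that (3.1) holds with $L=C(1+E/h)^{d/p}$. Since $p\le|\log h|$, Lemma 3 gives

$$1+E/h\lesssim|\log h|\,(1+E/h)^{d/p}.$$

This proves the theorem, because $p/(p-d)\le d+1$. □

## 4. SHARPNESS AND EXAMPLES

### 4.1. A Lower Bound

**Theorem 3.** Let $\Omega=(-1,1)^2\setminus[-1,0]^2$, $\mu=0$ and $f=1$. Divide $\Omega$ into squares of side $\sigma=1/n$, and cut each square along the direction $(1,-1)$, so that $h=\sqrt2\sigma$. There are constants $c,C_3>0$ such that, for small $h$ and all $p\ge C_3/h$,

$$\|u-u_h\|_\infty\ge c\,h|\log h|.$$

*Proof.* We may assume $E\le h|\log h|$. Comparison with the radial solution in the disc of radius $\operatorname{dist}(x)$ about $x$ gives

$$u(x)\ge\frac{p-1}{p}\,2^{-1/(p-1)}\operatorname{dist}(x)^{p/(p-1)}\ge\operatorname{dist}(x)-C/p.$$

Let $v=u_h/L_{h_*}$. Then $|\nabla v|\le1$ and $\|v-u_h\|_\infty\lesssim|\log h|/p$. Hence

$$0\le\operatorname{dist}-v\le E+C|\log h|/p\lesssim h|\log h|.\tag{4.1}$$

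On the quarter disc $P=\{x_1,x_2>0,\ |x|<1/2\}$ we have $\operatorname{dist}(x)=|x|$. There, put

$$\vartheta=1-\nabla v\cdot\frac{x}{|x|}=\frac12\Big|\nabla v-\frac x{|x|}\Big|^2+\frac12\big(1-|\nabla v|^2\big)\ge0.$$

Let $Q\subset P$ be a mesh square, and let $\xi^-$ and $\xi^+$ be the gradients of $v$ on its lower and upper triangles. Then $\xi^+-\xi^-=c_Q(1,1)$, where $\sigma c_Q$ is the mixed second difference of $v$ over the vertices of $Q$.

Take points $x^\pm$ in the two triangles. If both values $\vartheta(x^\pm)$ are at most $1/16$, then $(1,1)\cdot\xi^\pm\ge1/2$, and so

$$|c_Q|\le\big||\xi^+|^2-|\xi^-|^2\big|\le2\vartheta(x^+)+2\vartheta(x^-).$$

Otherwise $|c_Q|\le2\le32(\vartheta(x^+)+\vartheta(x^-))$. Averaging over $x^\pm$ gives $\sigma^2|c_Q|\lesssim\int_Q\vartheta$.

Now let $r=2^i\sigma\in[\sqrt h,1/8]$, with $i$ an integer. Summing over the squares in $[r,2r]^2$ and using (4.1), we find

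$$\sigma\sum_Qc_Q=v(2r,2r)-v(r,2r)-v(2r,r)+v(r,r)=(3\sqrt2-2\sqrt5)r+O(h|\log h|).$$

For small $h$ this has modulus at least $r/5$. Thus $\int_{[r,2r]^2}\vartheta/|x|\gtrsim h$. There are at least $c|\log h|$ such values of $r$. Integrating along rays from the origin gives

$$\frac\pi2\max(\operatorname{dist}-v)\ge\int_P\frac{\vartheta}{|x|}\,dx\gtrsim h|\log h|.$$

The assertion follows from (4.1) when $C_3$ is large. □

### 4.2. The Example on the Disc

Our constants depend on the domain only through $D$. Let $\Omega$ be any bounded convex domain, and let $\Omega_h\subset\Omega$ be a convex polytope whose boundary lies within $Ch$ of $\partial\Omega$. By the barrier in the proof of Theorem 2 and the comparison principle, the exact solutions on $\Omega$ and $\Omega_h$ differ by $O(h)$ on $\Omega_h$. Theorem 2 therefore also bounds the error on $\Omega_h$ relative to the solution on $\Omega$.

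This covers Example 1 of [17], where $\Omega$ is the unit disc and $f=1$, for all $p\ge3$ on quasi-uniform meshes. For $p=1000$, the $L^2$ errors in [17, Table V] decrease by factors of about $2.2$, $2.4$ and $2.6$ under successive refinements. Theorem 2 shows that, up to the logarithmic factor, first order accuracy persists at every point, however large $p$ becomes.

## 5. AN APPLICATION TO A VARIATIONAL INEQUALITY

Let $\mu=1$ and let $f$ be a positive constant. Let $U$ minimize

$$J(v)=\frac12\int_\Omega|\nabla v|^2-\int_\Omega fv$$

over $\{v\in H_0^1(\Omega):|\nabla v|\le1\}$, and let $U_h$ minimize $J$ over $\{v\in V_0^h:|\nabla v|\le1\}$. The convergence $u\to U$ as $p\to\infty$ is shown in [17, Theorem 3]; see also [1]. We now estimate both the penalty error and the discretization error.

**Theorem 4.** Let $\Omega$ be any bounded polyhedral domain, $\mu=1$, and $f$ a positive constant. Let the mesh be quasi-uniform. Then

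$$\|U-u\|_\infty\le C\,\frac{\log p}{p}\qquad\text{for }p\ge d+1,\tag{5.1}$$

$$\|U-u_h\|_\infty\le C\Big(h|\log h|+\frac{\log p}{p}\Big)\qquad\text{for }p\ge\max\{d+1,|\log h|\},\tag{5.2}$$

$$\|U-U_h\|_\infty\le Ch|\log h|.\tag{5.3}$$

*Proof.* We use the equivalence of Brezis and Sibony [8]: $U$ also minimizes $J$ over $\{v\in H_0^1(\Omega):v\le\operatorname{dist}\}$. This needs no smoothness of $\Omega$. Indeed, let $\tilde U\ge0$ solve the obstacle problem, and put $w=(\tilde U(\cdot+z)-|z|-\tilde U)_+$. Both $\tilde U+w$ and $\tilde U-w(\cdot-z)$ are admissible, and adding the two variational inequalities gives $w=0$. Hence $|\nabla\tilde U|\le1$ and $\tilde U=U$. In particular, $-\Delta U\le f$ in $\Omega$, with equality on the open set $\{U<\operatorname{dist}\}$.

To prove (5.1), assume $0\in\Omega$ and put

$$\tau=\frac{\log p}{p},\qquad\alpha=p^{-d/(p-1)},\qquad v(x)=\alpha^2U(x/\alpha).$$

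Then $|\nabla v|^{p-1}\le p^{-d}$. On $\bar\Omega$ we have $|v-U|\lesssim\tau$ and $|x/\alpha-x|\lesssim\tau$. By (2.4) with $\rho=1/p$, we also have $0\le u\le\operatorname{dist}+C\tau$.

For a large constant $C_4$, the functions

$$w_+=(u-v-C_4\tau)_+,\qquad w_-=(v-u-C_4\tau)_+$$

have compact support in $\Omega$. On the support of $w_+$ we have $U(x/\alpha)<\operatorname{dist}(x/\alpha)$, so $-\Delta v=f$ near that set. On the support of $w_-$ we have $v>0$, hence $x/\alpha\in\Omega$, so $-\Delta v\le f$ near that set. Combining these facts with (2.1) and (2.5) gives

$$\|\nabla w_\pm\|_2^2\le\pm\int_\Omega\big(A(\nabla u)-A(\nabla v)\big)\cdot\nabla w_\pm\le\int_\Omega|\nabla v|^{p-1}|\nabla w_\pm|.$$

By Poincaré's inequality, $\|w_\pm\|_2\lesssim p^{-d}$. By (2.4), the oscillation of $w_\pm$ on balls of radius $1/p$ is $O(1/p)$. Hence $\|w_\pm\|_\infty\lesssim1/p+p^{-d/2}\lesssim1/p$, which proves (5.1). Together with Theorem 1 this gives (5.2).

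Finally, fix the mesh and let $p\to\infty$. By (2.4), $u_h$ stays bounded in $V_0^h$, and every limit point satisfies the gradient constraint. The function $u_h$ minimizes $J(v)+\frac1p\int|\nabla v|^p$ over $V_0^h$, so $J(u_h)\le J(U_h)+|\Omega|/p$. By strict convexity $u_h\to U_h$, and (5.3) follows from (5.2). □

**Remark 1.** By (5.2), the choice $p\approx1/h$ in the penalty method of [17] gives the accuracy $O(h|\log h|)$ for the torsion problem.

**Remark 2.** The positive lower bound on the load is used in Steps 3 and 6 of Lemma 2, and Lemma 3 uses homogeneity to treat variable loads. We make no claim for loads that vanish or change sign, or for nonconstant loads when $\mu>0$. We do not know whether the logarithmic factor in Theorem 2 can be removed.
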